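# A short proof of the $L_p$ bound for wavelet linear density estimation from independent stratified size-biased samples, with corrections for associated samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Doosti and Dewan (2010) bounded the $L_{p'}$-risk of a linear wavelet estimator of a bounded, compactly supported Besov density from a stratified size-biased sample, with biasing functions bounded away from zero. We give a short proof of their theorem for independent observations, at full strength, which needs neither Rosenthal's inequality, nor Meyer's lemma, nor a quoted embedding theorem. We show by counterexamples that their extensions to negatively and positively associated observations are false as stated. Weaker bounds are proved for both cases under a bounded variation condition and, for positive association, a covariance decay condition.

*Key words and phrases:* Linear wavelet estimator, size-biased data, stratified sample, association, exponential moment.

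## 1 Introduction

The $L_p$-risk of linear wavelet density estimators over Besov classes was studied by Kerkyacharian and Picard (1992); see also Härdle *et al.* (1998, Chapter 10) and, for dependent data, Leblanc (1996). Ramirez and Vidakovic (2010) introduced such an estimator for stratified size-biased samples. Doosti and Dewan (2010), called DD below, gave its $L_{p'}$ rate for independent data in their Theorem 3.1. Their Theorems 3.2 and 3.3 adapt that proof to the following two kinds of dependence.

**Definition 1.1** *Random variables $Y_i$ are negatively associated (NA) if*
$$\mathrm{Cov}\{\chi_1(Y_i,\ i\in I_1),\ \chi_2(Y_i,\ i\in I_2)\}\le 0$$
*for all disjoint finite sets $I_1,I_2$ and all coordinatewise nondecreasing $\chi_1,\chi_2$ for which the covariance exists.*

**Definition 1.2** *They are positively associated (PA) if these covariances are nonnegative for all finite $I_1,I_2$, disjoint or not.*

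Basic references are Joag-Dev and Proschan (1983) and Esary *et al.* (1967). Independent variables have both properties, and both are preserved when a nondecreasing function is applied to each variable. Later work on biased associated samples includes Chesneau *et al.* (2012) and Kou and Chesneau (2022). We make no claim about the statements in those papers.

DD derive their Theorem 3.1 from Rosenthal's inequality, Meyer's comparison of function and coefficient norms, and a quoted bound on the bias. The shortest earlier method known to us, that of Härdle *et al.*, estimates the random error pointwise, but still uses Rosenthal's inequality and, for $p'>p$, a Besov embedding.

We borrow the pointwise viewpoint. At the levels that matter, no summand exceeds the scale $\sqrt n$ of the whole sum, so the inequality $e^x\le1+x+x^2$ gives all moments at once. This device is classical: it is the first step in the proof of Bernstein's inequality. Everything else follows from the inequalities of Hölder, Minkowski and Jensen.

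Theorems 3.2 and 3.3 of DD cannot be proved at full strength, because they are false. We refute each and prove a weaker substitute.

Section 2 contains the setup and two moment bounds. Section 3 contains the three theorems, numbered as in DD. The simplified proof consists only of Lemma 2.1 and the proof of Theorem 3.1.

## 2 Preliminaries

**Definition 2.1** *The size-biased version of a density $f$ with biasing function $g$ is the density $gf/\mu$, where $\mu=\int gf<\infty$.*

There are $M$ strata. In stratum $m$ we observe $Y_{m1},\dots,Y_{mn_m}$, each with density $g_mf/\mu_m$. As in DD, the $\mu_m$ are treated as known. Put $N=\sum_m n_m$ and $\alpha_m=n_m/N$.

Let $\phi,\psi\in C^r$, $r\ge1$, be a compactly supported orthonormal scaling function and its wavelet. Then $\psi$ is orthogonal to polynomials of degree at most $r$. Write $\phi_{j,k}=2^{j/2}\phi(2^j\cdot-k)$, define $\psi_{j,k}$ likewise, and set
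$$c_{j,k}=\int f\phi_{j,k},\quad d_{j,k}=\int f\psi_{j,k},\quad P_jf=\sum_kc_{j,k}\phi_{j,k},\quad D_jf=\sum_kd_{j,k}\psi_{j,k}.$$
Thus $f=P_jf+\sum_{l\ge j}D_lf$. Only boundedly many translates are nonzero at any point, so
$$\sum_k|\phi_{j,k}(x)|+\sum_k|\psi_{j,k}(x)|\le C2^{j/2}.\tag{2.1}$$
Given integer levels $J(m)\ge0$, the estimator is
$$\hat f=\sum_{m=1}^M\alpha_m\hat f_m,\qquad \hat f_m=\sum_k\hat c^{\,m}_{J(m),k}\,\phi_{J(m),k},\qquad \hat c^{\,m}_{j,k}=\frac{\mu_m}{n_m}\sum_{i=1}^{n_m}\frac{\phi_{j,k}(Y_{mi})}{g_m(Y_{mi})}.$$
Terms whose support misses that of $f$ vanish almost surely.

Throughout we make the assumptions of Theorem 3.1 of DD, apart from independence.

**(A)** The density $f$ is bounded and compactly supported, and $g_m\ge B>0$. Moreover $f$ lies in a Besov ball $F_{s,p,q}$ with $p,q\ge1$ and $s\ge1/p$, and $\max(2,p)\le p'<\infty$.

From the Besov condition we use only $\|D_lf\|_p\le C2^{-ls}$ for $l\ge0$, which is immediate from the definition of $F_{s,p,q}$ in DD. Put $s'=s+1/p'-1/p$, so that $s'>0$. Let $[-L,L]$ contain the supports of $f,\phi,\psi$.

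The positive constants $C,c$ may depend on the wavelets, $s,p,p',L,M,\|f\|_\infty$, $\max_m\mu_m/B$ and the radius of the ball. They never depend on the levels or sample sizes. The sign $\asymp$ means equality up to a factor of 2, which allows levels to be rounded.

**Lemma 2.1** *Let $\eta_1,\dots,\eta_n$ be independent or NA, with $|\eta_i|\le\tau$ and $\sum_i\mathbf E\eta_i^2\le\tau^2$. Then $S=\sum_i(\eta_i-\mathbf E\eta_i)$ satisfies $\mathbf E|S|^t\le C_t\tau^t$ for every $t>0$.*

**Proof:** Scale so that $\tau=1$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\mathbf Ee^{\eta_i}\le\exp(\mathbf E\eta_i+\mathbf E\eta_i^2)$. Hence
$$\mathbf Ee^{S}\le\prod_i\mathbf Ee^{\eta_i-\mathbf E\eta_i}\le e.$$
The first step is an equality under independence, and is Definition 1.1 applied $n-1$ times under NA. The same bound holds for $-S$, and $|S|^t\le C_t(e^S+e^{-S})$. □

The second lemma is needed only for the PA case. It is a version of a bound of Birkel (1988). We prove it by the usual comparison with independent blocks, to show what the constant depends on.

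**Lemma 2.2** *Let $t>2$ and $\theta>(t-2)/2$. Let $\eta_1,\dots,\eta_n$ be PA and centred, with $|\eta_i|\le1$ and*
$$\sum_{l:|l-i|\ge b}\mathrm{Cov}(\eta_i,\eta_l)\le Qb^{-\theta}\quad\text{for all } i \text{ and all integers } b\ge1.$$
*Then $S=\sum_i\eta_i$ satisfies $\mathbf E|S|^t\le Cn^{t/2}$, where $C$ depends only on $t,\theta,Q$.*

**Proof:** Decreasing $\theta$, assume $\theta<t-2$. Choose $\varepsilon\in(0,1)$ with $\theta(1-\varepsilon/2)\ge(t-2)/2$, and let $\omega_y(x)=(|x|-y)_+^2$.

Let $(U,V)$ be a bounded PA pair, $V^*$ a copy of $V$ independent of $U$, and $\omega$ a translate of $\omega_y$. Integrating $\omega''$ in both variables gives Hoeffding's identity,
$$\mathbf E\omega(U+V)-\mathbf E\omega(U+V^*)=\iint\omega''(u+v)\,\mathrm{Cov}(1_{U>u},1_{V>v})\,du\,dv.$$
The covariance under the integral is nonnegative and integrates to $\mathrm{Cov}(U,V)$. So the right side is at most $2\,\mathrm{Cov}(U,V)$.

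For $\sqrt n\le y\le n$, cut $\{1,\dots,n\}$ into consecutive blocks of length $b=\lceil y(\sqrt n/y)^\varepsilon\rceil$, the last possibly shorter. Note that $b\ge\max(\sqrt n,\,yn^{-\varepsilon/2})$. Let $S'$ be the sum over the odd blocks, or over the even blocks. Replacing its block sums one at a time by independent copies produces a sum $S^*$ with
$$\mathbf E\omega_y(S')\le\mathbf E\omega_y(S^*)+2Qnb^{-\theta}.$$
Lemma 2.1 applies to $S^*$ with $\tau=b\sqrt{1+Q}$. With $\kappa=(t+1)/\varepsilon$ it gives
$$\mathbf E\omega_y(S^*)\le y^{2-\kappa}\mathbf E|S^*|^\kappa\le Cy^2(b/y)^\kappa.$$
By convexity of $\omega_y$,
$$\mathbf E\omega_y(S/2)\le Cy^2(\sqrt n/y)^{t+1}+Cn^{1+\varepsilon\theta/2}y^{-\theta}.$$
The left side is at most $(1+Q)n$ for $y<\sqrt n$, and is zero for $y>n$. Since $|x|^t$ is a constant multiple of $\int_0^\infty\omega_y(x)y^{t-3}dy$, integration yields
$$\mathbf E|S|^t\le Cn^{t/2}+Cn^{t-1-\theta(1-\varepsilon/2)}\le Cn^{t/2}.\qquad\square$$

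## 3 Main Results

**Theorem 3.1** *Assume (A), and let the observations within each stratum be independent. If $2^{J(m)}\asymp n_m^{1/(1+2s')}$ for every $m$, then*
$$\mathbf E\|\hat f-f\|_{p'}^2\le CN^{-2s'/(1+2s')}.$$

**Proof:** Fix a stratum, write $j=J(m)$, and drop the index $m$ from its data.

*Coefficients.* The variables $\eta_i=\mu\phi_{j,k}(Y_i)/g(Y_i)$ satisfy
$$\mathbf E\eta_i=c_{j,k},\qquad\mathbf E\eta_i^2=\mu\int\phi_{j,k}^2\,f/g\le C,\qquad|\eta_i|\le C2^{j/2}\le C\sqrt n.$$
Lemma 2.1 with $\tau=C\sqrt n$ gives
$$v:=\sup_k\big(\mathbf E|\hat c_{j,k}-c_{j,k}|^{p'}\big)^{1/p'}\le Cn^{-1/2}.$$

*Random error.* The function $\hat f_m-P_jf=\sum_k(\hat c_{j,k}-c_{j,k})\phi_{j,k}$ vanishes outside $[-3L,3L]$. By Minkowski's inequality and (2.1), its $p'$-th absolute moment at each point is at most $(C2^{j/2}v)^{p'}$. Integrating and using Jensen's inequality,
$$\mathbf E\|\hat f_m-P_jf\|_{p'}^2\le C2^jv^2.\tag{3.1}$$

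*Bias.* Hölder's inequality applied to $d_{l,k}=\int(D_lf)\psi_{l,k}$ gives $|d_{l,k}|\le C2^{l(1/p-1/2-s)}$. By (2.1), $\|D_lf\|_\infty\le C2^{l(1/p-s)}$. Therefore
$$\|f-P_jf\|_{p'}\le\sum_{l\ge j}\|D_lf\|_\infty^{1-p/p'}\|D_lf\|_p^{p/p'}\le C\sum_{l\ge j}2^{-ls'}\le C2^{-js'}.\tag{3.2}$$

*Strata.* Put $\beta=2s'/(1+2s')$. By (3.1) and (3.2), $\mathbf E\|\hat f_m-f\|_{p'}^2\le Cn_m^{-\beta}$. Convexity of the squared norm and $n_m\le N$ now give
$$\mathbf E\|\hat f-f\|_{p'}^2\le\sum_m\alpha_m\mathbf E\|\hat f_m-f\|_{p'}^2\le\frac CN\sum_mn_m^{1-\beta}\le CMN^{-\beta}.\tag{3.3}$$
□

We turn to associated observations. Inequalities (3.1) and (3.2), and the convexity step in (3.3), hold at all levels and under any dependence. Only $v$ has to be estimated again. We use the following condition.

**(B)** On the support of $f$, each $\mu_m/g_m$ agrees with a function $w_m$ of bounded variation on $\mathbf R$.

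DD assume that the functions $\phi_{J(m),k}/g_m$ have bounded variation. This implies (B): at one fixed level, add the finitely many of them whose support meets that of $f$, and recall that $\sum_k\phi(\cdot-k)$ is a nonzero constant.

Under (B), $w_m\phi_{j,k}$ has compact support and total variation at most $C2^{j/2}$, where $C$ now also depends on the $w_m$. Its Jordan decomposition is therefore
$$w_m\phi_{j,k}=\phi^+_{m,j,k}-\phi^-_{m,j,k},\qquad\phi^\pm_{m,j,k}\text{ nondecreasing},\quad0\le\phi^\pm_{m,j,k}\le C2^{j/2}.\tag{3.4}$$

The counterexamples use one *test model*: $M=1$, $g_1\equiv1$, $J=J(1)$ and $f=f_0$. Here $f_0$ is a fixed $C^\infty$ density, supported in $[0,1]$, symmetric about $1/2$ and equal to 1 on $[1/4,3/4]$. It belongs to a ball $F_{s,p,q}$ for every $s<r+1$. Its distribution function satisfies $F(y)=y$ on $[1/4,3/4]$. We write
$$\Lambda_j=\{k:\ 2^{-j}[k-L,k+L]\subset(1/4,3/4)\},$$
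so that $|\Lambda_j|\ge2^j/4$ for large $j$.

**Theorem 3.2** *(a) Assume (A) and (B), and let the observations within each stratum be NA. Then*
$$\mathbf E\|\hat f-f\|_{p'}^2\le C\sum_m\alpha_m\Big(\frac{4^{J(m)}}{n_m}+4^{-s'J(m)}\Big).\tag{3.5}$$
*In particular, the risk is at most $CN^{-s'/(1+s')}$ if $2^{J(m)}\asymp n_m^{1/(2+2s')}$ for every $m$.*

*(b) In the test model there is a strictly stationary NA sequence $(Y_i)$ such that, for all $N$, all $p'\ge2$ and all large $J$,*
$$\mathbf E\|\hat f-f_0\|_{p'}^2\ge cJ^{-4}\min(1,4^J/N).\tag{3.6}$$

**Proof:** (a) Apply Lemma 2.1 to each of the NA sequences $(\phi^\pm_{m,j,k}(Y_{mi}))_i$, with $\tau=C(2^jn_m)^{1/2}$. This gives $v^2\le C2^j/n_m$. Conclude as in (3.1)–(3.3).

(b) We add small, slowly changing random oscillations to the density. A negatively correlated Gaussian sequence then offsets their effect on monotone functions.

*Construction.* For $j\ge1$ put
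$$h_j(u)=\sum_{k\in\Lambda_j}\psi(2^ju-k),\qquad H_j(u)=\int_0^uh_j.$$
Since $\int\psi=0$, both vanish outside $(1/4,3/4)$, and there is a constant $A$ with $|h_j|\le A$ and $|H_j|\le A2^{-j}$. The $h_j$ are mutually orthogonal, and $\|h_j\|_2^2\ge1/4$ for large $j$.

Let $a_j=1/(8Aj^2)$. For a real sequence $x=(x_j)$ define
$$G(u,x)=u+\sum_{j\ge1}a_jH_j(u)\sin x_j.$$
Then $|\partial_uG-1|\le1/2$, so $G(\cdot,x)$ is an increasing bijection of $[0,1]$. It fixes every point outside $(1/4,3/4)$. Define $T=T(z,x)$ by $G(T,x)=\Phi(z)$, where $\Phi$ is the standard normal distribution function. Differentiating,
$$\partial_zT=\frac{\Phi'(z)}{\partial_uG},\qquad\partial_{x_j}T=-\frac{a_jH_j(T)\cos x_j}{\partial_uG}.$$
If $H_j(T)\ne0$, then $1/4<\Phi(z)<3/4$, and so $\Phi'(z)>1/4$. Hence
$$|\partial_{x_j}T|\le\varepsilon_j\,\partial_zT,\qquad\varepsilon_j=\frac{2^{-j}}{2j^2}.\tag{3.7}$$

For each $j$, let $(W_{j,i})_i$ be a centred stationary Gaussian sequence with covariance $\rho_j(i)=(1-|i|/4^j)_+$. A normalized moving sum of $4^j$ independent normal variables will do. Put $\rho=\sum_j\varepsilon_j^2\rho_j$. Then
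$$\sum_{i\in\mathbf Z}\rho(i)=\sum_j\frac1{4j^4}<1.$$
By diagonal dominance there is a centred stationary Gaussian sequence $(Z_i)$ with unit variances and $\mathrm{Cov}(Z_i,Z_l)=-\rho(i-l)$ for $i\ne l$. Take all these sequences independent, and set
$$U_i=T\big(Z_i,(W_{j,i})_j\big),\qquad Y_i=F^{-1}(U_i).$$
Given $W$, the variable $U_i$ has density
$$1+\sum_ja_jh_j(u)\sin W_{j,i},\qquad0\le u\le1.\tag{3.8}$$
Averaging over $W$ shows that $U_i$ is uniform. So $(Y_i)$ is strictly stationary with marginal density $f_0$. Also $h_j(Y_i)=h_j(U_i)$.

*Negative association.* It suffices to treat $(U_i)$, and to take $\chi_1,\chi_2$ in Definition 1.1 smooth and bounded with bounded gradients. Indeed, integration over level sets and inner regularity reduce the definition to indicators of closed increasing sets $\Gamma$. These are limits, as $\nu\to\infty$, of the nondecreasing Lipschitz functions $(1-\nu\,\mathrm{dist}(\cdot,\Gamma))_+$, which can be mollified. We may also replace $W_{j,i}$ by 0 for $j>K$, since the resulting $U_i$ converge uniformly as $K\to\infty$.

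We use the Gaussian covariance identity (see Bobkov *et al.* (2001)); proving association by Gaussian interpolation goes back to Pitt (1982). If $X,X'$ are independent $N(0,\Sigma)$ vectors and $F_1,F_2$ are $C^1$ with bounded gradients, then
$$\mathrm{Cov}(F_1(X),F_2(X))=\int_0^1\mathbf E\big\langle\Sigma\nabla F_1(X),\nabla F_2(\lambda X+\sqrt{1-\lambda^2}X')\big\rangle\,d\lambda.$$
Apply this to $\chi_1(U_i,i\in I_1)$ and $\chi_2(U_l,l\in I_2)$, viewed as functions of $(Z,W)$. Let a tilde mark evaluation at the second Gaussian point. The inner product equals
$$\sum_{i\in I_1,\,l\in I_2}\partial_i\chi_1\,\partial_l\tilde\chi_2\Big[-\rho(i-l)\,\partial_zT_i\,\partial_z\tilde T_l+\sum_{j\le K}\rho_j(i-l)\,\partial_{x_j}T_i\,\partial_{x_j}\tilde T_l\Big],$$
where $T_i$ is $T$ evaluated at the coordinates with index $i$. Each bracket is nonpositive by (3.7) and the definition of $\rho$. The factors in front are nonnegative. So the sequence is NA.

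*Lower bound.* Take $j=J-1$. Since $P_Jh_j=h_j$ and $\int f_0h_j=0$,
$$\int(\hat f-f_0)h_j=\frac1N\sum_{i=1}^Nh_j(U_i).$$
Use Hölder's inequality, and then Jensen's inequality conditionally on $W$ together with (3.8):
$$A^2\,\mathbf E\|\hat f-f_0\|_{p'}^2\ge\mathbf E\Big(\frac1N\sum_ih_j(U_i)\Big)^2\ge a_j^2\|h_j\|_2^4\;\mathbf E\Big(\frac1N\sum_i\sin W_{j,i}\Big)^2.$$
Finally, $\mathbf E\sin W_{j,i}\sin W_{j,l}=e^{-1}\sinh\rho_j(i-l)$. This is always nonnegative, and is at least $1/(2e)$ when $|i-l|\le4^j/2$. There are at least $N\min(N,4^j/2)$ such pairs $(i,l)$, which proves (3.6). □

**Theorem 3.3** *(a) Assume (A), (B) and $p'>2$, and let the observations within each stratum be PA. Suppose that for some $Q$ and some $\theta>(p'-2)/2$,*
$$\sum_{l:|l-i|\ge b}\mathrm{Cov}\big(\phi^\pm_{m,j,k}(Y_{mi}),\phi^\pm_{m,j,k}(Y_{ml})\big)\le Q2^jb^{-\theta}\tag{3.9}$$
*for each sign, all $m,k,i$, all $b\ge1$ and $j=J(m)$. Then the conclusions of Theorem 3.2(a) hold, with $C$ depending also on $Q$ and $\theta$.*

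*(b) In the test model with independent observations, $\mathbf E\|\hat f-f_0\|_{p'}^2\ge2^J/(8N)$ for all $N$, all $p'\ge2$ and all large $J$.*

**Proof:** (a) Centre the variables $\phi^\pm_{m,j,k}(Y_{mi})$ and divide them by the bound in (3.4). Lemma 2.2 gives $v^2\le C2^j/n_m$, and we conclude as before.

(b) For large $J$ and $k\in\Lambda_J$ we have $N\,\mathrm{Var}\,\hat c_{J,k}=1-2^{-J}(\int\phi)^2\ge1/2$. The inequalities of Hölder and Bessel on $[0,1]$ give
$$\mathbf E\|\hat f-f_0\|_{p'}^2\ge\sum_{k\in\Lambda_J}\mathrm{Var}\,\hat c_{J,k}\ge\frac{2^J}{8N}.\qquad\square$$

**Remark 1:** Theorem 3.2 of DD asserts the rate $N^{-2s/(1+2s')}$ for NA data at $2^J=N^{1/(1+2s')}$. At that level, (3.6) gives
$$N^{2s'/(1+2s')}\,\mathbf E\|\hat f-f_0\|_{p'}^2\ge cJ^{-4}\min(4^{s'J},2^J)\longrightarrow\infty.$$
Since $s\ge s'$, the assertion fails both as printed and with $s'$ in the numerator. Their condition $s\ge d$, in which $d$ is undefined, cannot help, because $r$ and hence $s$ may be arbitrarily large.

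The faulty step bounds the variances of the monotone parts in (3.4) by a multiple of the variance of their difference. In the test model, for $k\in\Lambda_j$, the former have order $2^j$ and the latter is at most 1. By (3.6), the term $4^J/N$ in (3.5) is sharp up to a factor $J^4$ when $4^J\le N$.

**Remark 2:** Theorem 3.3 of DD asserts, for PA data with $p'>2$ and $\delta>0$, the bound $C2^{\gamma J}/N$, where
$$\gamma=\frac1{p'}\Big[\frac{(p'+\delta-2)(p'-2)}{z}+2\Big],\qquad z=\delta+(p'-2)(p'+\delta).$$
Since $z-(p'+\delta-2)=(p'-2)(p'+\delta-1)>0$, we have $\gamma<1$. Independent variables are PA and have zero covariances at all nonzero lags, so Theorem 3.3(b) refutes this bound.

The decay exponent assumed by DD, $(p'-2)(p'+\delta)/(2\delta)$, is admissible in (3.9). They do not specify how the constant depends on $j$ and $k$, and (3.9) lets it grow like $2^j$. We do not claim that Theorem 3.3(a) is sharp.

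**Remark 3:** None of the upper bounds needs independence between strata. The weights $\alpha_m$ in our (3.3) replace the weights $\alpha_m^2$ in inequality (3.1) of DD. The latter are not valid in general, because the biases of different strata can coincide.
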